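\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\B{{\mathcal B}}
\def\E{{\mathcal E}}
\def\one{{\mathbf 1}}
\def\t{\mathsf{T}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{The wiring cost of denoising by electrical coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Electrical coupling protects cells from weak noise. If $n$ cells near a saddle-node bifurcation are coupled strongly enough, the exponent of the time of escape from rest is $n$ times that of a single cell. The known sufficient conditions for this effect are spectral, and they ignore the distances that the connections have to span. We find the least amount of wiring that denoising requires.

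Our cells are scalar, with a cubic nonlinearity whose parameter $\nu$ measures the distance to the bifurcation; $\nu=0$ gives the saddle-node normal form. They lie in $\R^3$ at mutual distances at least one, and a connection costs its conductance times its length. We prove that, over all placements and all symmetric conductances, the least cost per cell of multiplying the small-noise exponent by $N\le n$ is
$$
\Big(\frac{2\sqrt2}{3\pi^{5/3}}+o(1)\Big)N^{1/3}\ln M\qquad\mbox{as}\quad M=\min\{N,\nu^{-3}\}\to\infty .
$$
Every asymptotically optimal network spreads its cost uniformly over the logarithm of the connection length. When $N=n$, such networks miss both the best algebraic connectivity and the best total effective resistance available at their cost by unbounded factors. For $\nu=0$ and $N=n$, the sharp constant is approached by unweighted graphs of bounded degree.
\end{abstract}

\section{Introduction}

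Cells joined by gap junctions share their fluctuations, and a population can therefore behave far more regularly than any of its members. Sherman, Rinzel, and Keizer \cite{SRK88} used this idea to account for the bursting of pancreatic islets. Medvedev and Zhuravytska \cite{MZ1, MZ2} made it quantitative for arbitrary connectivity. Near a saddle-node bifurcation they reduced a network of $n$ cells to
\be\label{reduced}
\dot z=z^2-\one-\gamma Lz+\sigma\dot W,\qquad z\in\R^n,
\ee
where $L$ is the graph Laplacian and $\gamma$ is the coupling strength. An isolated cell leaves its rest state after a time of logarithmic order $\exp\{8/(3\sigma^2)\}$. For a strongly coupled network the exponent is multiplied by $n$ \cite[Theorem~3.2]{MZ1}. From a linear analysis of synchrony, they also concluded that this effect, which they call denoising, is favored by large algebraic connectivity and small total effective resistance, and thus by expanders.

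The factor $n$ cannot be increased, because the cells can always escape in unison. What can be improved is the amount of coupling used to obtain it. The sufficient condition in \cite{MZ1} is $\gamma\ge2/\lambda_1(L^1)$, where $\lambda_1(L^1)$ is the least eigenvalue of $L$ with one row and column deleted. On unweighted graphs of bounded degree, it requires $\gamma$ of order at least $n$. Moreover, tissues are three-dimensional, and an expander can be realized in space only with very long connections. This suggests charging each connection its conductance times its length and asking for the cheapest network that multiplies the exponent by a given $N$.

We solve this problem asymptotically, with the sharp constant, for cells at mutual distances at least one in $\R^3$. Along with (\ref{reduced}), we treat scalar bistable cells whose distance to the bifurcation is measured by a parameter $\nu$, and our estimates are uniform in $\nu$. The least cost per cell is asymptotic to $c_*N^{1/3}\ln M$ as $M=\min\{N,\nu^{-3}\}\to\infty$. The constant $c_*$ comes from two sharp geometric results: Lieb's Sobolev inequality for $\sqrt{-\Delta}$ \cite{Lieb} and Hales' theorem on sphere packings \cite{Hales}. For (\ref{reduced}) with $N=n$, the optimal cost has order $n^{1/3}\ln n$, whereas nearest-neighbor arrays and bounded-degree expanders both cost at least a constant times $n^{2/3}$.

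Escape in coupled bistable systems has been studied extensively. Berglund, Fernandez, and Gentz \cite{BFG} showed that a ring of symmetric double wells switches synchronously once the spectral gap of the coupling exceeds the largest slope of the nonlinearity, and Barret, Bovier, and M\'el\'eard \cite{BBM} found sharp transition times in that regime. For our cells, a spectral gap of this size costs at least a constant times $n^{1/3}/\nu$. We replace $1/\nu$ by $\ln(1/\nu)$. Sequential escapes in small networks are analyzed in \cite{ACT}, and mean-field approximations for large ones are developed in \cite{IK}.

A separate literature concerns the design of networks on a budget. It includes the optimization of the spectral gap \cite{SBXD} and of the effective resistance \cite{GBS, Tovar}, and numerical studies of the trade-off between wire length and synchronization \cite{Brede}. Closest to our construction is the work of Li et al.\ \cite{Li}. From simulations and scaling arguments, they found that shortcuts of a fixed total length reduce path lengths best if their probability decays like $r^{-(d+1)}$ in dimension $d$. The same power law underlies our networks. We know of no earlier lower bound on the wiring cost of an escape barrier.

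Section~\ref{model} defines the model, the cost, and the gain of a network. Section~\ref{cost} states the main theorem and proves the lower bound. The matching network is built in Section~\ref{construction}. In Section~\ref{topology}, we describe the distribution of lengths in all asymptotically optimal networks, compare them with the two spectral criteria, and construct examples of bounded degree. Section~\ref{discuss} discusses the scope of the results.

\section{The model}\label{model}

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line. The norms $\|\cdot\|_p$ of vectors are taken with respect to the counting measure, and sums over $\{i,j\}$ run over unordered pairs of distinct indices.

\subsection{The cells}
Each cell is governed by
$$
f(s)=s(s-2)(1-\nu s),\qquad 0\le\nu\le\tfrac14 .
$$
It has a rest state at $0$ and a threshold at $2$. For $\nu=0$, the shift $z=s-1$ gives the nonlinearity in (\ref{reduced}). For $\nu>0$, this is the bistable cell $\dot x=x(x-2\nu)(1-x)$ after rescaling $x=\nu s$ and time. The potential $\Phi_\nu(s)=-\int_0^sf$ is
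$$
\Phi_\nu(s)=s^2-\tfrac{1+2\nu}3s^3+\tfrac\nu4s^4,\qquad \Phi_\nu(2)=\tfrac43(1-\nu).
$$
Direct computation gives
\be\label{identities}
\Phi_\nu=(1-\nu)\Phi_0+\tfrac\nu4s^2(2-s)^2,\qquad
s\Phi_\nu'=(1-2\nu)s\Phi_0'+\nu s^2(2-s)^2 .
\ee

\subsection{The network and its cost}
A \emph{network} consists of positions $x_1,\dots,x_n\in\R^3$ with $\ell_{ij}=|x_i-x_j|\ge1$ for $i\ne j$, conductances $a_{ij}=a_{ji}\ge0$, and a coupling strength $\gamma>0$. It need not be connected. Its Laplacian $L$ is the symmetric matrix with
$$
u^\t Lu=\E(u)=\sum_{\{i,j\}}a_{ij}(u_i-u_j)^2 .
$$
The state $u\in\R^n$ satisfies
\be\label{sde}
\dot u=-\nabla U(u)+\sigma\dot W,\qquad U(u)=\frac\gamma2\E(u)+\sum_i\Phi_\nu(u_i),
\ee
where $W$ is a standard Brownian motion. The \emph{cost per cell} and its distribution over lengths are
\be\label{def-cost}
b=\frac\gamma n\sum_{\{i,j\}}a_{ij}\ell_{ij},\qquad
\mu=\frac\gamma n\sum_{\{i,j\}}a_{ij}\ell_{ij}\,\delta_{\ell_{ij}} .
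\ee
Thus $\mu$ is a measure on $[1,\infty)$ of total mass $b$. For an unweighted graph, $b$ is the coupling strength times the length of wire per cell.

\subsection{The gain}
Let $\B$ be the basin of attraction of $0$ for (\ref{sde}) with $\sigma=0$. Set
$$
\Delta=\inf_{\partial\B}U,\qquad \Gamma=\Delta/\Phi_\nu(2).
$$
We call $\Gamma$ the \emph{gain} of the network. A single cell has gain $1$. Since $2\cdot\one\in\partial\B$, always $\Gamma\le n$.

\begin{lem}\label{exit}
Fix a network and let $u(0)=0$. Let $\tau$ be the first exit time of (\ref{sde}) from $\B$, with explosion counted as exit. Then $\sigma^2\ln\tau\to2\Delta$ in probability as $\sigma\to0$.
\end{lem}

So $\Gamma$ is the factor by which coupling multiplies the exponent of the exit time. The lemma is an application of the Freidlin--Wentzell theory. Since $\B$ is unbounded and has a characteristic boundary, we give the proof in the Appendix. We work with the basin itself, as in the statement of \cite[Theorem~3.2]{MZ1}; the proof given there uses its subset $\{\max_i u_i<2\}$.

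The gain is estimated with the help of the quadratic form
$$
Q(u)=\frac\gamma2\E(u)+\|u\|_2^2
$$
and the Sobolev inequality
\be\label{SN}
Q(u)\ge N^{1/3}\|u\|_3^2 .
\ee
By (\ref{identities}),
$$
U(u)\ge(1-\nu)\big(Q(u)-\tfrac13\|u\|_3^3\big),\qquad
\langle\nabla U(u),u\rangle\ge(1-2\nu)\big(2Q(u)-\|u\|_3^3\big).
$$
A vector satisfying (\ref{SN}) has $\|u\|_3^3\le Q(u)\sqrt{Q(u)/N}$. For such a vector, therefore,
\be\label{well}
U(u)\ge\tfrac{1-\nu}3Q(u)\ \mbox{ if }Q(u)\le4N,\qquad
\nabla U(u)\ne0\ \mbox{ if }0<Q(u)<4N .
\ee
The next lemma is a finite-dimensional version of the potential well method (cf.~\cite{PS}).

\begin{lem}\label{barrier}
\begin{enumerate}
\item[(a)] If $\phi\neq0$, $s_1>0$, and $U(s_1\phi)\le0$, then $\Delta\le\max_{0\le s\le s_1}U(s\phi)$.
\item[(b)] Let $h>0$, and let $\Omega\ni0$ be an open set containing no other critical point of $U$. If $U\ge h$ on $\partial\Omega$ and $D=\Omega\cap\{U<h\}$ is bounded, then $\B\cap\{U<h\}=D$ and $\Delta\ge h$.
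\item[(c)] If (\ref{SN}) holds for all $u$, then $\Gamma\ge N$. For $\nu=0$ the converse is also true.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $U>0$ on $\B\setminus\{0\}$, the segment from $0$ to $s_1\phi$ meets $\partial\B$.

(b) The set $D$ is bounded and forward invariant. The limit points of its trajectories are critical points lying in $\overline\Omega\cap\{U<h\}=D$. Hence $D\subset\B$. Conversely, a trajectory in $\B\cap\{U<h\}$ tends to $0$ without crossing $\partial\Omega$, so it lies in $D$. A point of $\partial\B$ with $U<h$ would then belong to $\overline D\cap\{U<h\}=D\subset\B$. This is impossible, because $\B$ is open.

(c) By (\ref{well}), part (b) applies with $\Omega=\{Q<4N\}$ and $h=\frac43(1-\nu)N$. If $\nu=0$, part (a) gives $\Delta\le\frac43Q(\phi)^3/\|\phi\|_3^6$ for nonzero $\phi\ge0$. The converse follows, because $Q(|u|)\le Q(u)$.
\end{proof}

\section{The cost of denoising}\label{cost}

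Let $b_{\min}(n,N,\nu)$ be the infimum of $b$ over all networks of $n$ cells with $\Gamma\ge N$. Define
$$
r_0=\max\{1,\nu N^{1/3}\},\qquad r_1=N^{1/3},\qquad M=(r_1/r_0)^3=\min\{N,\nu^{-3}\},
$$
so that $M=N$ if $\nu=0$, and let
$$
c_*=\frac{2\sqrt2}{3\pi^{5/3}}\approx0.14 .
$$

\begin{thm}\label{main}
For all $2\le N\le n$ and $0\le\nu\le\frac14$,
\be\label{main-est}
c_*N^{1/3}\big(\ln M-C\big)\le b_{\min}(n,N,\nu)\le c_*N^{1/3}\big(\ln M+C(\ln M)^{2/3}\big).
\ee
\end{thm}

\begin{rem}\label{heuristic}
The logarithm has a simple heuristic explanation. A depolarized spot of radius $r$ and height $N^{1/3}/r$ has energy of order $N$. To prevent escape through it, the coupling must relax disturbances of size $r$ at a rate of order $N^{1/3}/r$. Connections of length about $r$ do this at a cost of order $N^{1/3}$ per cell, whatever $r$ is, and much shorter or longer connections are less efficient. Hence each octave between $r_0$ and $r_1$ has to be paid for separately.
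\end{rem}

The lower bound follows from an inequality that holds at each scale. It involves the kernel
$$
K(t)=\frac8{\pi t}\Big(1-\frac2t\arctan\frac t2\Big),\qquad t>0 .
$$
We have $0\le1-s^{-1}\arctan s\le\min\{1,s^2/3\}$, and integration by parts gives $\int_0^\infty(s-\arctan s)s^{-3}ds=\pi/4$. Therefore,
\be\label{kernel}
0\le K(t)\le3\min\{t,t^{-1}\},\qquad\int_0^\infty K(t)\frac{dt}t=1 .
\ee

\begin{lem}\label{scale}
If $\Gamma\ge N$, then for every $r\in[r_0,r_1]$,
\be\label{scale-est}
\int K(\ell/r)\,d\mu(\ell)\ge3c_*N^{1/3}\Big(1-C\sqrt{r_0/r}-Cr/r_1\Big).
\ee
\end{lem}

\begin{proof}
Let $\psi(x)=(1+|x|^2)^{-1}$. For $y\in\R^3$, define $\phi=\phi^y\in\R^n$ by $\phi_i=\psi((x_i-y)/r)$, and put $T=\|\phi\|_3^3$.
\begin{enumerate}
\item We have $\int\psi^2=\pi^2$ and $\int\psi^3=\pi^2/4$. The Fourier transform of $\psi$ is $2\pi^2e^{-|k|}/|k|$. Hence, for $|h|=t$,
$$
\int\psi(x+h)\psi(x)\,dx=2\pi^2\int_0^\infty e^{-2k}\frac{\sin kt}{kt}\,dk=\frac{2\pi^2}t\arctan\frac t2 ,
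$$
and so $\int(\psi(x+h)-\psi(x))^2dx=\frac{\pi^3}4tK(t)$. Consequently,
\be\label{averages}
\int Q(\phi^y)\,dy=\frac{\pi^3}8nr^2\int K(\ell/r)\,d\mu+\pi^2nr^3,\qquad
\int T\,dy=\frac{\pi^2}4nr^3 .
\ee

\item We bound $T$ uniformly in $y$. By Hales' theorem \cite{Hales}, a subset of $\R^3$ with mutual distances at least one has upper density at most $\sqrt2$. A cube of side $s$ thus contains at most $\sqrt2(s+1)^3$ of the points $x_i$, as one sees by repeating its contents with period $s+1$. Partition $\R^3$ into cubes of side $\sqrt r$. Since $|\nabla\ln\psi|\le1$, the function $\psi^3((\cdot-y)/r)$ varies on each cube by a factor at most $1+Cr^{-1/2}$. Therefore,
\be\label{Tr}
T\le T_r:=\frac{\sqrt2\,\pi^2}4r^3\big(1+Cr^{-1/2}\big).
\ee

\item Put $A=(N/T_r)^{1/3}$ and $\delta=\nu+3\nu A$. Note that $\delta\le Cr_0/r$. We claim that
\be\label{pointwise}
Q(\phi)\ge(1-\delta)AT .
\ee
Suppose not; then $\delta<1$. Since $0<\phi_i\le1$, for $0<s\le3A$ we have
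$$
U(s\phi)\le s^2Q(\phi)-\tfrac13(1-\nu s)s^3T<(1-\delta)T\big(As^2-\tfrac13s^3\big).
$$
The right-hand side vanishes at $s=3A$, and its maximum is
$$
\tfrac43(1-\delta)A^3T\le\tfrac43(1-\nu)N\le\Delta .
$$
This contradicts Lemma~\ref{barrier}(a).

\item Integrating (\ref{pointwise}) over $y$ and using (\ref{averages}), we get
$$
\int K(\ell/r)\,d\mu\ge\frac2\pi(1-\delta)Ar-\frac8\pi r .
$$
By (\ref{Tr}), $\frac2\pi Ar=3c_*N^{1/3}(1+Cr^{-1/2})^{-1/3}$. This proves (\ref{scale-est}).\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Integrate (\ref{scale-est}) against $dr/r$ over $[r_0,r_1]$. By (\ref{kernel}), the integral of the left-hand side is at most $b$. That of the right-hand side is at least $3c_*N^{1/3}(\frac13\ln M-C)$.
\end{proof}

\section{The optimal network}\label{construction}

The test function $\psi$ was chosen because it is an extremal of Lieb's inequality (\cite{Lieb}; see \cite[Theorems~7.12 and 8.4]{LL}):
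\be\label{lieb}
\iint\frac{(F(\zeta)-F(\zeta'))^2}{|\zeta-\zeta'|^4}\,d\zeta\,d\zeta'\ge(2\pi^2)^{4/3}\|F\|_{L^3}^2,\qquad F\in H^{1/2}(\R^3).
\ee
We now transfer (\ref{lieb}) to a lattice, then to a finite box, and finally to a network of $n$ cells, without changing the leading constant.

\subsection{Sobolev inequalities on the lattice}
Let $\Lambda=B\Z^3$ be the face-centered cubic lattice, where the columns of $B$ are unit vectors at angles of $60^\circ$. It has minimal distance $1$ and density $\sqrt2$. In this section $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant.

\begin{lem}\label{lattice}
Every finitely supported $g:\Lambda\to\R$ satisfies
$$
\|g\|_3^2\le\sum_{\{x,y\}}\beta(x-y)(g(x)-g(y))^2,\qquad
\beta(h)=\frac{1+C\epsilon}{2\pi^{8/3}|h|^4}+\frac C\epsilon\,1_{\{|h|\le3\}} .
$$
\end{lem}

\begin{proof}
Let $S$ be the sum of $(g(x)-g(y))^2$ over the pairs with $|x-y|\le3$. Let $F=\sum_xg(x)\varphi_x$ be the trilinear interpolation of $g$ in lattice coordinates. The functions $\varphi_x\ge0$ sum to one. Each has integral $2^{-1/2}$ and is supported within distance $3$ of $x$. Let $F_0$ equal $g(x)$ on $x+B[0,1)^3$. Summing over these parallelepipeds, and using $\|\cdot\|_3\le\|\cdot\|_2$ for sequences, we find
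$$
\|\nabla F\|_{L^2}^2\le CS,\qquad\|F-F_0\|_{L^3}^2\le CS .
$$
In particular,
\be\label{norms}
2^{-1/3}\|g\|_3^2=\|F_0\|_{L^3}^2\le(1+\epsilon)\|F\|_{L^3}^2+CS/\epsilon .
\ee
The region $|\zeta-\zeta'|<1/\epsilon$ contributes at most $4\pi\epsilon^{-1}\|\nabla F\|_{L^2}^2\le CS/\epsilon$ to the integral in (\ref{lieb}). On its complement we use Jensen's inequality,
$$
(F(\zeta)-F(\zeta'))^2\le\sum_{x,y}\varphi_x(\zeta)\varphi_y(\zeta')(g(x)-g(y))^2 .
$$
Each nonzero term has $|x-y|\le(1+6\epsilon)|\zeta-\zeta'|$. The complement therefore contributes at most
$$
(1+C\epsilon)\sum_{\{x,y\}}|x-y|^{-4}(g(x)-g(y))^2 .
$$
It remains to combine (\ref{lieb}) with (\ref{norms}) and to note that $(2\pi^2)^{4/3}2^{-1/3}=2\pi^{8/3}$.
\end{proof}

Simply restricting $\beta$ to a box would leave the cells near its boundary less protected than the others. Instead, we fold the connections that leave the box back into it.

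\begin{lem}\label{box}
Let $m\ge\epsilon^{-2}$ and $V=B\{1,\dots,m\}^3$. There are symmetric weights $\alpha_{xy}\ge0$ on $V$ such that $\sum_y\alpha_{xy}\le C/\epsilon$ for all $x$,
\be\label{box-cost}
\sum_{\{x,y\}}\alpha_{xy}|x-y|\le m^3\Big(\big(\tfrac32c_*+C\epsilon\big)\ln m+C/\epsilon\Big),
\ee
and every $g:V\to\R$ satisfies
\be\label{box-sob}
\|g\|_3^2\le\sum_{\{x,y\}}\alpha_{xy}(g(x)-g(y))^2+\frac C{\epsilon^2m}\|g\|_2^2 .
\ee
\end{lem}

\begin{proof}
Put $s=\epsilon m\ge1/\epsilon$ and $V^+=\{x\in\Lambda:\operatorname{dist}(x,V)\le s\}$. Then $|V^+\setminus V|\le C\epsilon m^3$, and the lattice coordinates of points of $V^+$ lie in $[1-m,2m]$. Define $\rho:V^+\to V$ by replacing each lattice coordinate $j\le0$ by $1-j$ and each coordinate $j>m$ by $2m+1-j$. This map fixes $V$, is $C$-Lipschitz, and is at most $27$-to-one. For $x\ne y$ in $V$, set
$$
\alpha_{xy}=(1+\epsilon)\sum_{\rho(x')=x,\ \rho(y')=y}\beta(x'-y').
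$$
Comparison of lattice sums with integrals gives
$$
\sum_{h\ne0}\beta(h)\le\frac C\epsilon,\qquad
\sum_{h\ne0}\beta(h)\min\Big\{1,\frac{|h|^2}{s^2}\Big\}\le\frac Cs+\frac{C}{\epsilon s^2}\le\frac Cs .
$$
The first estimate bounds $\sum_y\alpha_{xy}$. Likewise, $\sum_{0<|h|\le R}|h|^{-3}\le4\sqrt2\,\pi\ln R+C$, so that
$$
\Sigma:=\sum_{0<|h|\le Cm}\beta(h)|h|\le(3c_*+C\epsilon)\ln m+C/\epsilon .
$$
Pairs $\{x',y'\}\subset V$ contribute at most $\frac12(1+\epsilon)m^3\Sigma$ to the left-hand side of (\ref{box-cost}). All other pairs contribute at most $C\epsilon m^3\Sigma$. This proves (\ref{box-cost}).

For (\ref{box-sob}), let $\chi(x)=(1-\operatorname{dist}(x,V)/s)_+$. Let $\tilde g=g\circ\rho$ on $V^+$ and $\tilde g=0$ elsewhere. The function $G=\chi\tilde g$ extends $g$, and
$$
(G(x)-G(y))^2\le(1+\epsilon)\chi(x)^2(\tilde g(x)-\tilde g(y))^2+\frac2\epsilon\,\tilde g(y)^2(\chi(x)-\chi(y))^2 .
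$$
If a pair is not contained in $V^+$, label it so that $x\notin V^+$; the first term then vanishes. Apply Lemma~\ref{lattice} to $G$. The first terms add up to at most the sum in (\ref{box-sob}), and the second terms to at most $C(\epsilon s)^{-1}\|g\|_2^2$.
\end{proof}

\subsection{Clusters}
The nodes of our network will be tightly coupled clusters of cells. This is what makes the cost depend on $\ln M$ rather than $\ln N$.

\begin{lem}\label{clusters}
Let $\gamma=1$, and let the cells be partitioned into clusters. Suppose that the conductances are invariant under permutations within clusters, and that $a_{ij}\ge14M^{1/3}/k$ inside each cluster of size $k$. If (\ref{SN}) holds for all vectors that are constant on clusters, then $\Gamma\ge N$.
\end{lem}

\begin{proof}
Let $P$ be the operator of averaging over clusters, and write $\xi=u-Pu$. By the assumed invariance, $P$ commutes with $L$. Hence
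$$
\E(u)=\E(Pu)+\E(\xi),\qquad\langle Lu,\xi\rangle=\E(\xi)\ge14M^{1/3}\|\xi\|_2^2 .
$$
Put $H=3N^{1/3}$ if $M=N$, and $H=\infty$ otherwise. Since
$$
f'(s)=-2+2(1+2\nu)s-3\nu s^2\le\min\{3s_+,\nu^{-1}\},
$$
we have $\Phi_\nu''\ge-9M^{1/3}$ for $s\le H$ in both cases. Expand $\Phi_\nu$ and $\Phi_\nu'$ about the cluster averages, and recall that $\xi$ sums to zero on each cluster. For $\max_iu_i\le H$ we obtain
\be\label{transverse}
U(u)\ge U(Pu)+2M^{1/3}\|\xi\|_2^2,\qquad\langle\nabla U(u),\xi\rangle\ge5M^{1/3}\|\xi\|_2^2 .
\ee

Let $\Omega=\{u:\ Q(Pu)<4N,\ \max_iu_i<H\}$. By (\ref{transverse}), a critical point in $\Omega$ is constant on clusters, and by (\ref{well}) it is zero. On $\overline\Omega$, the same two formulas give
$$
U(u)\ge\tfrac{1-\nu}3Q(Pu)+2M^{1/3}\|\xi\|_2^2 .
$$
So the sublevel sets of $U$ in $\Omega$ are bounded, and $U\ge\frac43(1-\nu)N$ at the boundary points with $Q(Pu)=4N$. At any other boundary point, $M=N$ and some $u_i$ equals $3N^{1/3}$. There $|(Pu)_i|\le\|Pu\|_3\le2N^{1/3}$ by (\ref{SN}), so $\|\xi\|_2\ge N^{1/3}$ and $U\ge2N$. Lemma~\ref{barrier}(b) completes the proof.
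\end{proof}

\subsection{The upper bound}\label{upper}
\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
We take $\gamma=1$.
\begin{enumerate}
\item The basin of a disjoint union of networks is the product of their basins, so its gain is the least of their gains. By splitting the cells into groups, we may assume that $N\le n\le3N$. If $M$ is below any given absolute constant, use one cluster of diameter at most $Cn^{1/3}$ with $a_{ij}=14M^{1/3}/n$. Constant vectors satisfy (\ref{SN}). Lemma~\ref{clusters} gives $\Gamma\ge N$ at cost $b\le CN^{1/3}$, which suffices. From now on, $M$ is large.

\item Let $m=\lfloor\epsilon M^{1/3}\rfloor$ and assume that $m\ge\epsilon^{-2}$. Put $k=\lfloor n/m^3\rfloor$ and $q=\lceil(k+1)^{1/3}\rceil$. Then
\be\label{sizes}
k+1\le q^3\le Ck,\qquad n^{1/3}\le qm\le(1+2\epsilon)n^{1/3}.
\ee
Divide the cells into clusters indexed by $x\in V$, with sizes $k_x\in\{k,k+1\}$. Place cluster $x$ at distinct points of $qx+B\{0,\dots,q-1\}^3\subset\Lambda$. For distinct cells $i$ and $j$ in clusters $x$ and $y$, define
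\be\label{network}
a_{ij}=\frac{2\omega}n+
\begin{cases}
2N^{1/3}q^2\alpha_{xy}/(k_xk_y),&x\ne y,\\
14M^{1/3}/k_x,&x=y,
\end{cases}
\ee
where $\omega\le C\epsilon^{-2}$ is chosen in the next step.

\item We verify (\ref{SN}) for $u$ constant on clusters. Since $Q(|u|)\le Q(u)$, we may assume $u\ge0$. The last term of (\ref{box-sob}) is removed by a variant of the usual tightening argument (cf.~\cite[\S6.2]{BGL}) that preserves the leading constant. Let $\bar u$ be the mean of $u$, let $v=u-\bar u\one$, and put $s^2=\|v\|_2^2/n$. Then
$$
\|u\|_3^3/n\le\bar u^3+3\bar us^2+\|v\|_3^3/n,\qquad(\bar u^3+3\bar us^2)^{2/3}\le\bar u^2+2s^2 .
$$
By subadditivity of $t^{2/3}$,
$$
n^{1/3}\|u\|_3^2\le\|u\|_2^2+\|v\|_2^2+n^{1/3}\|v\|_3^2 .
$$
Multiplying by $(N/n)^{1/3}\le1$, we get
\be\label{tight}
N^{1/3}\|u\|_3^2\le\|u\|_2^2+\|v\|_2^2+N^{1/3}\|v\|_3^2 .
\ee
Let $g(x)$ be the value of $v$ on cluster $x$. Then $\|v\|_3^2\le q^2\|g\|_3^2$ and $\|g\|_2^2\le\|v\|_2^2/k$. By (\ref{box-sob}) and (\ref{sizes}), for an absolute constant $C_1$,
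$$
N^{1/3}\|v\|_3^2\le N^{1/3}q^2\sum_{\{x,y\}}\alpha_{xy}(g(x)-g(y))^2+C_1\epsilon^{-2}\|v\|_2^2 .
$$
By (\ref{network}), the first term on the right equals $\frac12\E(u)-\omega\|v\|_2^2$. With $\omega=1+C_1\epsilon^{-2}$, inequality (\ref{tight}) yields (\ref{SN}). Hence $\Gamma\ge N$ by Lemma~\ref{clusters}.

\item Cells in clusters $x$ and $y$ are at distance at most $q(|x-y|+3)$. The terms $2\omega/n$ in (\ref{network}) contribute at most $C\omega n^{1/3}$ to $b$. The terms inside clusters contribute at most $21M^{1/3}q\le CN^{1/3}/\epsilon$. The remaining terms contribute at most
$$
\frac{2N^{1/3}q^3}n\sum_{\{x,y\}}\alpha_{xy}(|x-y|+3)\le N^{1/3}\big((3c_*+C\epsilon)\ln m+C/\epsilon\big),
$$
by Lemma~\ref{box} and (\ref{sizes}). Since $m^3\le M$,
\be\label{total}
b\le N^{1/3}\big((c_*+C\epsilon)\ln M+C\epsilon^{-2}\big).
\ee
The choice $\epsilon=(\ln M)^{-1/3}$ is admissible for large $M$ and gives (\ref{main-est}).\qedhere
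\end{enumerate}
\end{proof}

\section{The role of the network topology}\label{topology}

\subsection{The distribution of lengths}
Consider a sequence of networks with parameters $(n,N,\nu)$ and gains $\Gamma\ge N$. We call it \emph{asymptotically optimal} if $M\to\infty$ and $b=(c_*+o(1))N^{1/3}\ln M$. All such sequences divide their cost among the scales in the same way.

\begin{thm}\label{rigid}
For every asymptotically optimal sequence and all $0\le\theta_1<\theta_2\le1$,
$$
b^{-1}\mu\big((r_0M^{\theta_1/3},\,r_0M^{\theta_2/3})\big)\to\theta_2-\theta_1 .
$$
\end{thm}

\begin{proof}
Denote the interval by $I=(\ell_1,\ell_2)$, and put $R=\ln M$. Integrate (\ref{scale-est}) against $dr/r$ over $[R\ell_1,\ell_2/R]$. By (\ref{kernel}), the integral of $K(\ell/r)$ is at most $1$ for $\ell\in I$ and at most $3/R$ otherwise. Thus
$$
\mu(I)+3b/R\ge c_*N^{1/3}\big((\theta_2-\theta_1)\ln M-6\ln R-C\big),
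$$
and $\liminf\mu(I)/b\ge\theta_2-\theta_1$. The same bound applies to the exponent ranges $(0,\theta_1)$ and $(\theta_2,1)$. Since $\mu/b$ has total mass one, the matching upper bound follows.
\end{proof}

Networks that use only a few scales lose a power of $M$.

\begin{cor}\label{few}
Let $\Gamma\ge N$, and let $M$ exceed a suitable absolute constant.
\begin{enumerate}
\item[(a)] If no connection is longer than $\ell$, then $b\ge cN^{2/3}/\ell$.
\item[(b)] If all connection lengths lie in the union of $k$ intervals $[\ell_j,2\ell_j]$, then $b\ge cN^{1/3}M^{1/(6k)}$.
\end{enumerate}
\end{cor}

\begin{proof}
For a large absolute constant $C_2$, the right-hand side of (\ref{scale-est}) is at least $c_*N^{1/3}$ on $[C_2r_0,r_1/C_2]$. For (a), take $r=r_1/C_2$ and use (\ref{kernel}). For (b), this interval contains an $r$ with
$$
|\ln(r/\ell_j)|\ge\frac1{2k}\Big(\frac13\ln M-2\ln C_2\Big)\quad\mbox{for all } j .
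$$
For this $r$, we have $K(\ell/r)\le CM^{-1/(6k)}$ on the support of $\mu$.
\end{proof}

\subsection{Algebraic connectivity and effective resistance}
Let $0=\lambda_1\le\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $\gamma L$. The two indicators of denoising proposed in \cite{MZ1} are the algebraic connectivity $\mathfrak a=\lambda_2$ and the total effective resistance $\mathcal R=n\sum_{j\ge2}\lambda_j^{-1}$. The latter is the sum of the effective resistances over all pairs of cells \cite{GBS}.

We will use the classical fact that effective resistances in the grid $\{1,\dots,m\}^3$ with unit conductances are bounded by an absolute constant. Indeed, its normalized cosine eigenvectors, indexed by $k\in\{0,\dots,m-1\}^3$, are bounded by $(2/m)^{3/2}$ and have eigenvalues at least $4|k|^2/m^2$. Every resistance is therefore at most $8m^{-1}\sum_{k\ne0}|k|^{-2}\le C$.

Now place $n$ cells in a cubic array and fix the cost $b$. Uniform all-to-all coupling gives $\mathfrak a\ge cbn^{-1/3}$. Nearest-neighbor coupling, with any cells of an incomplete outer layer attached by single edges, gives $\mathcal R\le Cn^2/b$. The best networks for denoising are far from both values.

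\begin{cor}\label{spectral}
For every asymptotically optimal sequence with $N=n$,
$$
\frac{\mathfrak a}{bn^{-1/3}}\to0\qquad\mbox{and}\qquad\frac{\mathcal R}{n^2/b}\to\infty .
$$
\end{cor}

\begin{proof}
Let $r=n^{1/3}/4$ and $\phi_i=(1-|x_i-y|/r)_+$. For large $n$, at most $(2r+1)^3\le n/2$ coordinates of $\phi$ are nonzero. The projection of $\phi$ onto $\one^\perp$ then has squared norm at least $\|\phi\|_2^2/2$, so $\mathfrak a\|\phi\|_2^2\le2\gamma\E(\phi)$. We have $\int\phi_i^2dy=cr^3$ and $\int(\phi_i-\phi_j)^2dy\le Cr^3\min\{1,\ell_{ij}^2/r^2\}$. Integration over $y$ shows that every network with $n$ large satisfies
\be\label{gap}
\mathfrak a\le Cn^{-1/3}\int\min\{1,\ell n^{-1/3}\}\,d\mu(\ell).
\ee
By the Cauchy--Schwarz inequality,
\be\label{res}
\mathcal R\ge\frac{n(n-1)^2}{\gamma\operatorname{Tr}L}=\frac{(n-1)^2}{2\int\ell^{-1}d\mu(\ell)} .
\ee
Fix $0<\theta<1/2$. By Theorem~\ref{rigid}, all but a fraction $2\theta+o(1)$ of $\mu$ lies in $(r_0M^{\theta/3},r_1M^{-\theta/3})$. The integrands in (\ref{gap}) and (\ref{res}) are at most $M^{-\theta/3}$ there, and at most one elsewhere. Both integrals are therefore $o(b)$.
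\end{proof}

\begin{rem}\label{expanders}
By (\ref{gap}), $b\ge c\,\mathfrak an^{1/3}$. In particular, an unweighted expander has at least a constant times $n^{1/3}$ of wire per cell. For $\nu=0$, testing (\ref{SN}) on a single cell shows that gain $n$ on an unweighted graph of maximal degree $d$ requires $\gamma\ge2(n^{1/3}-1)/d$. Thus bounded-degree expanders cost at least a constant times $n^{2/3}$. By Corollary~\ref{few}(a), so do nearest-neighbor arrays.
\end{rem}

\subsection{Graphs of bounded degree}
The network (\ref{network}) connects all pairs of cells, with finely graded conductances. Neither feature is needed.

\begin{thm}\label{sparse}
For every $\delta>0$ there is $d$ with the following property. For all sufficiently large $n$ and every $w\in[d,d^{-1}\ln n]$, there is a network of $n$ cells with $a_{ij}\in\{0,1\}$, maximal degree at most $d$, and total length at most $wn$, such that $\Gamma=n$ for all $\nu\in[0,\frac14]$ and all
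$$
\gamma\ge\gamma_0:=(c_*+\delta)\,\frac{n^{1/3}\ln n}w .
$$
\end{thm}

\begin{rem}
For $\nu\le n^{-1/3}$, Theorem~\ref{main} shows that $c_*$ cannot be lowered. For $\nu=0$, take $w=d$: with the same order of wire as a nearest-neighbor array, the coupling needed drops from at least order $n^{2/3}$ to order $n^{1/3}\ln n$. With $w=d^{-1}\ln n$, it drops to order $n^{1/3}$. By Remark~\ref{expanders}, this is the best order for any graph of bounded degree.
\end{rem}

The proof rounds the conductances by the following theorem of Kyng, Luh, and Song \cite[Theorem~1.4]{KLS}, which builds on the work of Marcus, Spielman, and Srivastava \cite{MSS}. Let $\xi_e$ be finitely many independent random variables with finite supports, and let $v_e$ be vectors. Then some outcome satisfies
\be\label{kls}
\Big\|\sum_e(\xi_e-\mathbb E\xi_e)v_ev_e^\t\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(v_ev_e^\t)^2\Big\|^{1/2}.
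\ee
Effective resistances enter as in spectral sparsification \cite{SS}.

\begin{proof}[Proof of Theorem~\ref{sparse}]
We write $e=\{i,j\}$ for pairs of cells. Constants $C_\epsilon$ depend only on $\epsilon$.
\begin{enumerate}
\item Take the network (\ref{network}) for $\nu=0$ and $N=n$, with conductances $a_e$ and Laplacian $L_a$. By (\ref{total}), we can fix $\epsilon$ so that $b\le(c_*+\delta/2)n^{1/3}\ln n$ for large $n$. The clusters then have at most $C_\epsilon$ cells, and $\sum_ja_{ij}\le C_\epsilon n^{1/3}$. By Lemma~\ref{barrier}(c), this network satisfies (\ref{SN}) with $N=n$ for all vectors. Fix $\eta\in(0,1/2)$ such that
$$
(1+\eta)\Big(\frac{c_*+\delta/2}{(1-\eta)(c_*+\delta)}+\eta\Big)\le1 .
$$

\item Let $J$ be a large integer, to be chosen in Step 4. Call two cells \emph{close} if the lattice coordinates of the indices of their clusters differ by at most $J$. Put $p_e=1$ for close pairs and $p_e=a_e/((1-\eta)\gamma_0)$ for the others. If $d$ is large, then $w\le d^{-1}\ln n$ implies $\sum_ja_{ij}\le(1-\eta)\gamma_0$. Hence
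$$
\frac{a_e}{(1-\eta)\gamma_0}\le p_e\le1,\qquad\sum_jp_{ij}\le D:=C_\epsilon J^3,
$$
where we take $C_\epsilon\ge1$. The close pairs have total length at most $C_\epsilon J^4n$. If $d\ge C_\epsilon J^4/\eta$, then $\ell_p:=\sum_ep_e\ell_e\le wn/(1+\eta)$ by the choice of $\eta$.

\item We bound the effective resistances for the conductances $p$. Choose a representative in each cluster, join the representatives as a cubic grid, and attach every other cell to its representative. This graph has degrees at most $C_\epsilon$ and resistances at most $C$. Let $\E_0$ be its quadratic form. For each of its edges $\{i,j\}$, at least $J^3$ cells $l$ are close to both ends, provided $m\ge J$. Average the inequality
$$
(u_i-u_j)^2\le2(u_i-u_l)^2+2(u_j-u_l)^2
$$
over these $l$ and sum over the edges. This gives $\E_0(u)\le C_\epsilon J^{-3}u^\t L_pu$. All resistances for $p$ are therefore at most $C_\epsilon J^{-3}$.

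\item Let $\mathbf e_i$ be the coordinate vectors, and define
$$
v_e=\Big(L_p^{-1/2}(\mathbf e_i-\mathbf e_j),\ \frac{\mathbf e_i+\mathbf e_j}{\sqrt{2D}},\ \sqrt{\ell_e/\ell_p}\Big)\in\R^{2n+1},
$$
with the inverse taken on $\one^\perp$. The positive semidefinite matrix $\sum_ep_ev_ev_e^\t$ has three diagonal blocks of norm at most one, so its norm is at most $3$. Since $\ell_p\ge n/2$ and $\ell_e\le Cn^{1/3}$,
$$
|v_e|^2\le C_\epsilon J^{-3}+Cn^{-2/3}.
$$
Choose $J$, depending only on $\epsilon$ and $\eta$, so that this is at most $\eta^2/48$ for large $n$. Let $\xi_e\in\{0,1\}$ have mean $p_e$. As $\operatorname{Var}(\xi_e)\le p_e$, the right-hand side of (\ref{kls}) is at most $\eta$.

\item Take an outcome satisfying (\ref{kls}), and let the pairs with $\xi_e=1$ be the edges. The three diagonal blocks of (\ref{kls}) show, respectively, that
$$
L_\xi\succeq(1-\eta)L_p\succeq L_a/\gamma_0,\qquad\sum_j\xi_{ij}\le2D,\qquad\sum_e\xi_e\ell_e\le(1+\eta)\ell_p\le wn .
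$$
Choose $d\ge2D$ large enough for Step 2. For $\gamma\ge\gamma_0$, the first relation transfers (\ref{SN}) with $N=n$ to the new graph. Lemma~\ref{barrier}(c) gives $\Gamma=n$ for every $\nu$.\qedhere
\end{enumerate}
\end{proof}

\section{Discussion}\label{discuss}

Theorem~\ref{main} determines how far the coupling in the denoising theorem of \cite{MZ1} can be reduced for the model (\ref{reduced}) when connections are charged for their length. The obstruction is a family of localized escape routes, one at each spatial scale. The algebraic connectivity rewards spending the budget at the scale of the whole tissue, and the total effective resistance rewards spending it at the scale of one cell. An asymptotically optimal network with gain $n$ spends a vanishing fraction at either end. This does not conflict with the linear estimates of \cite{MZ1}, which describe small fluctuations about synchrony. It shows that those estimates and the exit time lead to different designs.

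The bifurcation plays a specific role. For fixed $\nu>0$, the least cost has order $N^{1/3}$. As $\nu$ decreases, smaller spots become able to ignite the network, and each additional octave adds the same amount to the leading term of the cost. That the amount is the same is due to a match between the quadratic nonlinearity, the dimension three, and a cost linear in length (see Remark~\ref{heuristic}).

Our results have several limitations. They concern the scalar model (\ref{sde}). We have not justified the reduction of conductance-based networks to it uniformly in $n$. The limit $\sigma\to0$ is taken for each fixed network, so prefactors are ignored. Connections occupy no volume, and their cost is linear in length. This is appropriate when the resistance of a connection is concentrated at the junction. Finally, the two error terms in (\ref{main-est}) have different orders, and we do not know the second term of the asymptotics.

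\appendix
\section*{Appendix. Proof of Lemma~\ref{exit}}

Since $\|u\|_3\le\|u\|_2$, Lemma~\ref{barrier}(c) gives $\Gamma\ge1$. Let $0<h<\Delta$ and $D_h=\B\cap\{U<h\}$. This set is bounded. For $\nu>0$ this holds because $U$ is coercive, and for $\nu=0$ because $D_h\subset\{Q<4\Gamma\}$ by Lemma~\ref{barrier}(b) and (c). Its closure lies in $\B$, and its boundary is a regular level surface of $U$ on which the drift points inward. By \cite[Chapter~4, Theorems~3.1 and 4.2]{FW}, the exit time $\tau_h\le\tau$ from $D_h$ satisfies $\sigma^2\ln\tau_h\to2h$ in probability. This gives the lower bound.

For the upper bound, note that (\ref{sde}) is cooperative. Solutions driven by the same noise preserve the coordinatewise order as long as they exist. Negative constant vectors lie in $\B$, so $v\le u\in\B$ implies $v\in\B$. Fix $\eta>0$ and choose $u^*\in\partial\B$ with $U(u^*)<\Delta+\eta$. Then no vector $u\ge u^*$ belongs to $\B$.

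Start (\ref{sde}) at any point, and suppose that $\|\sigma W(t)\|_\infty\le1$ on $[0,1]$. This event has probability at least $1/2$ for small $\sigma$. Put $m(t)=\min_i(u_i(t)-\sigma W_i(t))$. We have $f(s)\ge s^2$ for $s\le0$. Hence there is $R\ge2$, depending only on the network, such that $\dot m\ge m^2/2$ almost everywhere on $\{m\le-R\}$. It follows that $u(1)\ge u^-:=-(R+1)\one$, unless the solution has already exploded.

Next, consider the following path from $u^-$. It follows the deterministic flow into a small neighborhood of $0$. After a short straight segment, it follows a reversed trajectory to a point of $\B$ near $u^*$. It then moves along another short segment to $u^*+\kappa\one$, where $\kappa>0$ is small. On the reversed trajectory, the action $\frac12\int|\dot\varphi+\nabla U(\varphi)|^2dt$ equals twice the increment of $U$. The total action can therefore be made smaller than $2\Delta+3\eta$. Let $T$ be the duration of the path.

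By the large deviation lower bound \cite[Chapter~4, \S1]{FW}, for small $\sigma$ the solution starting at $u^-$ stays within $\kappa$ of this path with probability at least $\exp\{-(2\Delta+4\eta)/\sigma^2\}$. On that event it ends above $u^*$. By comparison, from every initial point the process leaves $\B$ within time $T+1$ with probability at least half of this number. The Markov property now gives
$$
\mathbb P\big\{\tau>\exp\{(2\Delta+5\eta)/\sigma^2\}\big\}\to0 .
$$
Since $\eta$ is arbitrary, the lemma follows.\hfill$\square$

\end{document}
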